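\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\Omega_{\text{h}}}

\title{\bf A short proof of no relaxation gap for polynomial calculus of variations problems with unbounded controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sehnalov\'a, Henrion, Korda and Kru\v z\'{\i}k use homogenization to turn a polynomial calculus of variations problem with unbounded control into a linear program on compactly supported measures. Their main result, derived from a superposition theorem, is that this program has the same value as the problem with relaxed controls. We give a short self-contained proof with no decomposition of measures. It consists of inserting into the Liouville equation one test function, an average of rescaled copies of the value function. The setting is theirs: the endpoints are fixed, the state lies in a nondegenerate compact interval, classical and relaxed controls are $r$-integrable, where $r$ is the degree of the integrand in the control (or $1$ if that is larger), and some minimizing sequence obeys the moment bound of the linear program. The proof also covers odd $r$, and shows that the common value is that of the unrelaxed problem.
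\end{abstract}

\section{Introduction}
\label{sec:introduction}

The moment-sums-of-squares (moment-SOS) hierarchy computes lower bounds for a polynomial optimal control problem by approximating a linear program (LP) on measures \cite{lasserre_2008}. Its standard convergence theory needs compact supports, so unbounded controls must first be compactified. Claeys, Henrion and Kru\v z\'{\i}k \cite{claeys_2014} did this with DiPerna-Majda measures, and conjectured that the resulting LP has no relaxation gap. For scalar calculus of variations problems, Sehnalov\'a, Henrion, Korda and Kru\v z\'{\i}k \cite{source} obtained the LP by homogenization. The absence of a gap is their main result \cite[Proposition 4]{source}, and it is the subject of this note.

The difficult half of the result is that no feasible measure costs less than the infimum over trajectories. In \cite{source} this comes from Bernard's superposition theorem \cite{bernard_2008}, which decomposes a solution of the Liouville equation into generalized curves. Augier, Korda and R\'{\i}os-Zertuche \cite{augier_2025} use the same theorem, and add Filippov-Wa\.zewski theorems to return to classical controls under further hypotheses. Korda and R\'{\i}os-Zertuche \cite{korda_rios_2022} prove a superposition theorem for scalar states and compactly supported measures, using sets of finite perimeter. For bounded velocities there are also the earlier proofs by convex duality \cite{lewis_1980,vinter_1993}.

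We use instead a smooth approximate subsolution of the Hamilton-Jacobi inequality. This strategy is well established. Smooth subsolutions are the dual variables in \cite{fleming_1989,vinter_1993,claeys_2014}. Regularized subsolutions are integrated against measures in weak KAM theory \cite{fathi_2004}, and by Buckdahn, Goreac and Quincampoix \cite{buckdahn_2011}, who rely on Krylov's shaking of coefficients \cite{krylov_2000} and whose method is the closest to ours. Rescaling a star-shaped domain is a familiar device for state constraints, see e.g. \cite{capuzzo_1990,tu_2023}.

Our observation is that, for the problem of \cite{source}, one average of homotheties takes care of smoothness, of the state constraint and of both endpoints together. It only needs the value function to be measurable and locally bounded, which is immediate. So neither coercivity, nor penalization, nor the theory of viscosity solutions is required. The outcome is a pointwise inequality, which extends by continuity to infinite controls.

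\subsection*{Contribution}

In the setting of \cite{source}, recalled in Sections \ref{sec:statement} and \ref{sec:lpo}, this note provides:
\begin{itemize}
\item a proof of no relaxation gap that uses only calculus and elementary integration, with no superposition, duality, compactness or relaxation theorem;
\item by the same argument, equality with the classical value, and the case of odd degree.
\end{itemize}

\subsection*{Outline}

Sections \ref{sec:statement}, \ref{sec:lpo} and \ref{sec:lpc} recall the problem, its relaxations and the homogenized LP. Section \ref{sec:proof} constructs the test function and deduces the main result, Proposition \ref{prop:nogap}. Section \ref{sec:examples}, which the proof does not use, illustrates mass at infinity and the need for integrability of relaxed controls.

\subsection*{Notations}

We write $\mathcal M_+(\mathscr A)$ for the finite non-negative Borel measures on $\mathscr A$, $\mathcal P(\mathscr A)$ for the probability measures, $\lambda$ for the Lebesgue measure and $\delta_y$ for the Dirac measure at $y$. For a rectangle $Q\subset\R^2$, the interior is $Q^\circ$, and $C^1(Q)$ consists of the restrictions to $Q$ of continuously differentiable functions on $\R^2$.

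\section{Problem statement}\label{sec:statement}

Let $a<b$, let $\mathscr X$ be a compact interval not reduced to a point, and let $x_a,x_b\in\mathscr X$. Given a polynomial $l(t,x,u)$, put $r:=\max\{1,\deg_u l\}$ and consider
\begin{align}
\label{classical}
p^* := &\inf_{x,u}\int_a^b l(t,x(t),u(t))\,dt,\\
\text{s.t.: } & x(a)=x_a,\quad x(b)=x_b,\quad x(t)\in\mathscr X,\notag\\
& \dot x(t)=u(t)\ \text{ a.e.},\quad u\in L^r([a,b]).\notag
\end{align}
Trajectories $x$ are always absolutely continuous. The following is \cite[Assumption 1]{source}, and it fixes the constant $C$ used throughout.

\begin{assumption}\label{ass:bound}
Problem \eqref{classical} has a minimizing sequence $(x_k,u_k)$ with $\int_a^b|u_k(t)|^r dt<C<\infty$ for all $k$.
\end{assumption}

We write $q=(t,x)$ for points of $Q:=[a,b]\times\mathscr X$, and set $q_a:=(a,x_a)$, $q_b:=(b,x_b)$. Since $l$ is a polynomial, there is $K>0$ such that
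\begin{equation}\label{growth}
|l(q,u)|\le K(1+|u|^r),\qquad |l(q,u)-l(q',u)|\le K|q-q'|(1+|u|^r)
\end{equation}
for all $q,q'\in Q$ and $u\in\R$. In particular, Assumption \ref{ass:bound} makes $p^*$ finite. No sign, convexity or coercivity condition is imposed on $l$.

\section{Relaxed controls and occupation measures}\label{sec:lpo}

\begin{definition}[Relaxed control]\label{def:relaxed}
A relaxed control is a measurable family $(\omega_t)_{t\in[a,b]}$ in $\mathcal P(\R)$ with $\int_a^b\int_\R|u|^r\omega_t(du)\,dt<\infty$.
\end{definition}

The problem with relaxed controls is
\begin{align}
\label{relaxed}
p^*_{\text{r}} := &\inf_{x,\omega}\int_a^b\int_\R l(t,x(t),u)\,\omega_t(du)\,dt,\\
\text{s.t.: } & x(a)=x_a,\quad x(b)=x_b,\quad x(t)\in\mathscr X,\quad
\dot x(t)=\int_\R u\,\omega_t(du)\ \text{ a.e.}\notag
\end{align}
Taking $\omega_t=\delta_{u(t)}$ shows that $p^*_{\text{r}}\le p^*$.

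\begin{remark}\label{rem:conventions}
We have made two conventions of \cite{source} explicit. The main result is false without either of them.

First, relaxed controls are described in \cite{source} as limits of sequences in $L^r$. We understand these sequences to be bounded in $L^r$, so that their limits satisfy Definition \ref{def:relaxed}. Our proof applies to every class of controls lying between the classical ones and those of Definition \ref{def:relaxed}. Section \ref{sec:lavrentiev} shows that infinite $r$-th moments cannot be allowed.

Second, $\mathscr X$ is not a point. For $\mathscr X=\{0\}$ and $l=-u^2$, Assumption \ref{ass:bound} holds and the controls $\frac12(\delta_k+\delta_{-k})$ give $p^*_{\text{r}}=-\infty$, while LP \eqref{lpp} below has value at least $-C$.
\end{remark}

\begin{definition}[Occupation measure]
The occupation measure of a pair $(x,\omega)$ feasible for \eqref{relaxed} is $d\mu:=\lambda(dt)\,\delta_{x(t)}(dx)\,\omega_t(du)$ on $\Omega:=Q\times\R$.
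\end{definition}

This measure has a finite $r$-th moment in $u$, and the cost of $(x,\omega)$ is $\int_\Omega l\,d\mu$. Integrating the derivative of $v(t,x(t))$ gives the Liouville equation
\begin{equation}\label{liouville}
\int_\Omega\Big(\frac{\partial v}{\partial t}+\frac{\partial v}{\partial x}u\Big)d\mu=v(q_b)-v(q_a)\qquad\text{for all }v\in C^1(Q).
\end{equation}
The corresponding LP is
\begin{equation}\label{lpm}
p^*_{\text{m}}:=\inf_{\mu\in\mathcal M_+(\Omega)}\int_\Omega l\,d\mu
\qquad\text{s.t.: }\ \eqref{liouville},\quad\int_\Omega|u|^rd\mu\le C.
\end{equation}
The occupation measures of the sequence in Assumption \ref{ass:bound} are feasible for \eqref{lpm}, so $p^*_{\text{m}}\le p^*$.

\section{The homogenized linear program}\label{sec:lpc}

Fix an integer $s\ge1$. Following \cite{source}, substitute $u=z/w$ with $(z,w)$ on the compact arc
\[
\mathscr B_s:=\{(z,w)\in\R^2 \mid |z|^s+w^s=1,\ w\ge0\},
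\]
and let $\Oh:=Q\times\mathscr B_s$. The points with $w>0$ are dense in $\Oh$, and the others represent infinite controls. With the polynomial $\tilde l(q,z,w):=w^rl(q,z/w)$, the homogenized Liouville equation and LP are
\begin{equation}\label{liouville_h}
\int_{\Oh}\Big(\frac{\partial v}{\partial t}w^r+\frac{\partial v}{\partial x}zw^{r-1}\Big)d\nu=v(q_b)-v(q_a)\qquad\text{for all }v\in C^1(Q),
\end{equation}
\begin{equation}\label{lpp}
p^*_{\text{p}}:=\inf_{\nu\in\mathcal M_+(\Oh)}\int_{\Oh}\tilde l\,d\nu
\qquad\text{s.t.: }\ \eqref{liouville_h},\quad\int_{\Oh}|z|^rd\nu\le C.
\end{equation}
For even $r$ and $s$ the absolute values can be dropped, and \eqref{lpp} is the polynomial LP of \cite{source}. Our proof of no relaxation gap does not depend on parity.

\begin{proposition}\label{prop:lift}
Let $\mu\in\mathcal M_+(\Omega)$ satisfy $\int|u|^rd\mu<\infty$ and \eqref{liouville}. Then there is $\nu\in\mathcal M_+(\Oh)$ satisfying \eqref{liouville_h}, with $\int\tilde l\,d\nu=\int l\,d\mu$ and $\int|z|^rd\nu=\int|u|^rd\mu$. In particular, $p^*_{\text{p}}\le p^*_{\text{m}}$.
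\end{proposition}

\begin{proof}
Put $w(u):=(1+|u|^s)^{-1/s}$. The measure $w(u)^{-r}\mu$ is finite, since $w(u)^{-r}\le(1+|u|)^r$. Let $\nu$ be its image under $(q,u)\mapsto(q,uw(u),w(u))$. In each of the required identities, the factors $w^r$ and $w^{-r}$ cancel.
\end{proof}

\section{From the value function to a test function}\label{sec:proof}

\begin{proposition}[Smooth approximate subsolution]\label{prop:test}
Suppose that $p^*$ is finite. There is $M>0$ such that for every $\eps\in(0,1)$ some $v\in C^1(Q)$ satisfies
\begin{align}
\frac{\partial v}{\partial t}+\frac{\partial v}{\partial x}u&\le l+M\eps(1+|u|^r)\quad\text{on }\Omega,\label{sub}\\
v(q_b)-v(q_a)&\ge p^*-M\eps.\label{ends}
\end{align}
\end{proposition}

\begin{proof}
For $q=(t,x)$ and $q'=(t',x')$ in $Q$ with $t<t'$, the cost of the straight segment from $q$ to $q'$ is the continuous function
\[
c(q,q'):=\int_0^{t'-t}l\big(q+\tau(1,u),u\big)\,d\tau,\qquad\text{where } u=\frac{x'-x}{t'-t}.
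\]
For $q\in Q^\circ$, let $V(q)$ be the infimum of $\sum_{i=1}^n c(q_{i-1},q_i)$ over all finite chains $q_a=q_0,q_1,\dots,q_n=q$ in $Q$ with strictly increasing times. A chain can be extended by one more segment, and a chain ending at $q_b$ is a feasible trajectory of \eqref{classical}. Hence, for $q,q'\in Q^\circ$ with $t<t'$,
\begin{gather}
V(q')-V(q)\le c(q,q'),\label{dp}\\
p^*-c(q,q_b)\le V(q)\le c(q_a,q).\label{bounds}
\end{gather}
By \eqref{bounds}, $V$ is bounded on compact subsets of $Q^\circ$. The cost of a chain is continuous in its last point, so $V$ is upper semicontinuous, hence measurable.

\smallskip
\noindent{\it The test function.} Fix, independently of $\eps$, a smooth probability density $\phi$ on $\R^2$ with compact support $S\subset Q^\circ$. For $q\in Q$ and $\xi\in S$ define
\begin{equation}\label{average}
q^\xi:=(1-\eps)q+\eps\xi,\qquad v(q):=\int_S V(q^\xi)\,\phi(\xi)\,d\xi.
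\end{equation}
As $Q$ is convex, the points $q^\xi$ form a compact subset $Q_\eps$ of $Q^\circ$. A change of variables gives
\[
v(q)=\eps^{-2}\int_{Q_\eps}V(y)\,\phi\Big(\frac{y-(1-\eps)q}{\eps}\Big)dy,
\]
and the right-hand side is a smooth function of $q\in\R^2$.

\smallskip
\noindent{\it Inequality \eqref{sub}.} Let $q\in Q^\circ$ and $u\in\R$. Moving $q$ by $h(1,u)$, with $h>0$ small, moves each $q^\xi$ by $(1-\eps)h(1,u)$, along a segment of the same slope $u$. So \eqref{dp} gives
\[
v\big(q+h(1,u)\big)-v(q)\le\int_S\int_0^{(1-\eps)h}l\big(q^\xi+\tau(1,u),u\big)\,d\tau\,\phi(\xi)\,d\xi.
\]
Divide by $h$, let $h\to0$, and use \eqref{growth} with $|q^\xi-q|\le\eps\operatorname{diam}Q$:
\begin{align*}
\frac{\partial v}{\partial t}(q)+\frac{\partial v}{\partial x}(q)u
&\le(1-\eps)\int_S l(q^\xi,u)\,\phi(\xi)\,d\xi\\
&\le l(q,u)+\eps K(1+\operatorname{diam}Q)(1+|u|^r).
\end{align*}
By continuity, this bound holds for all $q\in Q$.

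\smallskip
\noindent{\it Inequality \eqref{ends}.} Since $S$ stays away from $t=a$ and $t=b$, the slopes of the segments $[q_a,\xi]$ and $[\xi,q_b]$, $\xi\in S$, are bounded in absolute value by some $R$. The segments $[q_a,q_a^\xi]$ and $[q_b^\xi,q_b]$ are parts of these, and their durations add up to $\eps(b-a)$. By \eqref{bounds} and \eqref{growth},
\[
V(q_b^\xi)-V(q_a^\xi)\ge p^*-c(q_b^\xi,q_b)-c(q_a,q_a^\xi)\ge p^*-\eps K(b-a)(1+R^r).
\]
Integrate against $\phi$, and take $M:=K\max\{1+\operatorname{diam}Q,\ (b-a)(1+R^r)\}$.
\end{proof}

\begin{proposition}[No relaxation gap]\label{prop:nogap}
Under Assumption \ref{ass:bound},
\[
p^*_{\text{p}}=p^*_{\text{m}}=p^*_{\text{r}}=p^*.
\]
\end{proposition}

\begin{proof}
Take $v$ from Proposition \ref{prop:test}. Setting $u=z/w$ in \eqref{sub} and multiplying by $w^r$ gives
\begin{equation}\label{sub_h}
\frac{\partial v}{\partial t}w^r+\frac{\partial v}{\partial x}zw^{r-1}\le\tilde l+M\eps(w^r+|z|^r)
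\end{equation}
where $w>0$, and then on all of $\Oh$ by continuity. Let $\nu\in\mathcal M_+(\Oh)$ be any solution of \eqref{liouville_h}, whether or not it obeys the moment bound. Integrating \eqref{sub_h} and using \eqref{ends}, we get
\[
p^*-M\eps\le v(q_b)-v(q_a)\le\int_{\Oh}\tilde l\,d\nu+M\eps\int_{\Oh}(w^r+|z|^r)\,d\nu.
\]
The last integral is finite, so letting $\eps\to0$ yields $p^*\le\int\tilde l\,d\nu$.

This proves $p^*\le p^*_{\text{p}}$. By Proposition \ref{prop:lift}, applied to occupation measures, it also proves $p^*\le p^*_{\text{r}}$. The opposite inequalities $p^*_{\text{p}}\le p^*_{\text{m}}\le p^*$ and $p^*_{\text{r}}\le p^*$ were noted in Sections \ref{sec:lpo} and \ref{sec:lpc}.
\end{proof}

\begin{remark}
The proof also settles two points that need additional arguments on the route through superposition. The passage between $\mu$ and $\nu$ in \cite{source} multiplies by a power of $w$, which does not account for mass of $\nu$ on $\{w=0\}$; inequality \eqref{sub_h} holds there too. Moreover, Assumption \ref{ass:bound} concerns classical controls, so it does not directly give $p^*_{\text{m}}\le p^*_{\text{r}}$; here this follows from $p^*_{\text{r}}=p^*$.
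\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Mass at infinity}

Let $[a,b]=\mathscr X=[0,1]$, $x_a=0$, $x_b=1$ and $l=tu$, so that $r=1$. The cost of a classical or relaxed trajectory is $1-\int_0^1x(t)\,dt>0$. The sequence $x_k(t)=\min\{kt,1\}$ shows that $p^*=0$ and that Assumption \ref{ass:bound} holds for any $C>1$. In the variables $(t,x,(z,w))$, the measure
\[
\nu=\delta_0\otimes\lambda\otimes\delta_{(1,0)}+\lambda\otimes\delta_1\otimes\delta_{(0,1)}
\]
satisfies \eqref{liouville_h}, because
\[
\int_0^1\frac{\partial v}{\partial x}(0,x)\,dx+\int_0^1\frac{\partial v}{\partial t}(t,1)\,dt=v(1,1)-v(0,0).
\]
It has $\int|z|\,d\nu=1$ and cost $\int tz\,d\nu=0$, so it is optimal for \eqref{lpp}. Its first term describes a jump at $t=0$ and is carried by $\{w=0\}$. Thus the proof covers measures that do not come from any mixture of relaxed trajectories.

\subsection{A Lavrentiev gap}\label{sec:lavrentiev}

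This variant of Mani\`a's example \cite{mania_1934}, treated with the usual estimate for such examples, shows that the integrability in Definition \ref{def:relaxed} is needed even under Assumption \ref{ass:bound}. Let $[a,b]=[-1,1]$, $\mathscr X=[0,1]$, $x_a=x_b=0$ and
\[
l=(10/3)^6(1-t^2-x^2)^2u^6-x^{10},\qquad r=6.
\]
We claim that $x\equiv0$ is optimal for \eqref{classical}. Let $x\not\equiv0$ be feasible. H\"older's inequality gives $x(t)\le\|u\|_{L^6}(1-|t|)^{5/6}$, so $\rho(t):=x(t)^2/(1-t^2)$ extends continuously by $\rho(\pm1)=0$. Put $m:=\min\{\frac12,\max\rho\}>0$. Then $x^2\le\min\{1,\max\rho\}\le2m$, so $\int_{-1}^1x^{10}dt\le64m^5$.

After reversing time if necessary, the first time $\beta$ at which $\rho=m$ lies in $(-1,0]$. On $[-1,\beta]$ we have $1-t^2-x^2\ge x^2$. By H\"older's inequality again,
\begin{align*}
\int_{-1}^1(1-t^2-x^2)^2u^6dt&\ge\int_{-1}^\beta\big(x^{2/3}\dot x\big)^6dt
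\ge\Big(\frac35\Big)^6\frac{x(\beta)^{10}}{(1+\beta)^5}\\
&=\Big(\frac35\Big)^6m^5(1-\beta)^5\ge\Big(\frac35\Big)^6m^5.
\end{align*}
Since $(10/3)^6(3/5)^6=64$, the cost of $x$ is non-negative, as claimed.

Hence Assumption \ref{ass:bound} holds for every $C>0$, and $p^*_{\text{p}}=0$ by Proposition \ref{prop:nogap}. However, the semicircle $x(t)=\sqrt{1-t^2}$ has negative cost. Its derivative is in $L^1$ but not in $L^6$, and admitting it in \eqref{relaxed} would give $p^*_{\text{r}}<p^*_{\text{p}}$.

\section{Conclusion}\label{sec:conclusion}

Under Assumption \ref{ass:bound}, the classical problem, the relaxed problem and the two LPs have the same value, and this follows from testing the Liouville equation with the function \eqref{average}.

The state being scalar plays no role in the proof. If $\mathscr X\subset\R^n$ is compact and convex with non-empty interior, one only has to read $|\cdot|$ as the Euclidean norm and replace $\eps^{-2}$ by $\eps^{-n-1}$. The proof does use the convexity of $\mathscr X$ and the fact that every velocity is allowed. We make no claim for general controlled vector fields, for which the conjecture of \cite{claeys_2014} was formulated.

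\end{document}
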